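\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\key}{\mathrm{key}}

\title{Provable Reinforcement Learning with a Long-Term Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
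\maketitle

\begin{abstract}
An agent in a partially observable environment often needs a few observations from the distant past, and practical agents retrieve them with attention. Guarantees based on a window of recent observations are exponential in the age of the oldest observation that matters. We show that the exponent can instead be the number of observations retrieved. Our main theorem applies to every POMDP with $S$ latent states and horizon $H$, regardless of the number of observations. Given a class $\Fcal$ that contains the optimal $Q$-function, our algorithm finds an $\epsilon$-optimal policy in $\tilde O(\mathrm{poly}(S,H)\,D\log|\Fcal|/\epsilon^2)$ episodes. Here $D$ is the \emph{scenario rank}, the linear dimension of the class on the histories of a deterministic environment. Neither decodability nor Bellman completeness is assumed. For value functions that look up $m$ past frames at learned positions, with $A$ actions, the sample complexity is $\Theta(HSA/m)^m/\epsilon^2$ up to a fixed polynomial and logarithmic factors. For $m$ hard-attention heads with learned queries and fixed $d$-dimensional keys, the exponent is of order $md$. With learned keys, one head already forces exponential dependence on the horizon. The special case of a sliding window answers the question of \citet{efroni} on removing completeness.
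\end{abstract}

\section{Introduction}

In partially observable reinforcement learning, the current observation does not summarize the past, and an agent has to decide what to remember. Some restriction is needed for learning to be possible, since a general Partially Observable Markov Decision Process (POMDP) can require a number of episodes exponential in the horizon \citep{kal}. \citet{efroni} showed that a short memory is such a restriction. If the last $m$ steps determine the latent state, and a Bellman complete class of value functions is available, then the cost of learning is governed by $A^m$, where $A$ is the number of actions. The number of observations plays no role.

Many tasks need a memory that is small but not short. Consider a robot that reads a sign at the entrance of a building and must act on it at a junction a thousand steps later. Two images suffice for the decision, but a window that contains both has length one thousand. Practical agents handle such tasks by storing their history and retrieving parts of it with attention \citep{oh,parisotto,ni}. The retrieval rule is part of the value function and is learned along with it.

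This creates two difficulties for theory. The frames that matter are far apart, so the agent cannot afford to randomize all the actions between them. Moreover, when the next observation decides which frame is retrieved, a Bellman backup averages over all the frames that might be retrieved. The backup of a function of a few frames can then depend on the entire history, which makes completeness an unnatural requirement. We therefore ask: \emph{Which long-term memories permit sample-efficient reinforcement learning, if we assume only that the optimal value function can be represented?}

\paragraph{Our contributions.}
We associate with each function class a number $D$, its \emph{scenario rank}. It is the dimension of the span of the class on the histories of a deterministic environment with $S$ states, and it can be bounded by counting. Our main result (Theorem~\ref{thm:main}) is an algorithm that learns in any POMDP with $S$ latent states from $\tilde O(\mathrm{poly}(S,H)\,D\log|\Fcal|/\epsilon^2)$ episodes. Its only assumption is $Q^\star\in\Fcal$.

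We bound the scenario rank of several memory architectures and prove corresponding lower bounds on sample complexity (Table~\ref{tab}). A recent frame costs a factor $A$. A frame at an arbitrary learned position costs a factor of order $HSA/m$. An attention head with fixed $d$-dimensional keys costs as much as $\Theta(d)$ such frames, and a head with learned keys is as hard as a general POMDP.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Memory & Upper bound & Lower bound\\
\midrule
Window of length $m$ & $A^m$ & $A^m$ \citep{efroni}\\
$m$ lookups at learned positions & $(eHSA/m)^m$ & $(HSA/(96m))^m$\\
$m$ heads, fixed keys in $\RR^d$ & $(3HSA)^{md}$ & $(HSA/(96k))^k$, \ $k=m\lfloor\frac{d-3}2\rfloor$\\
One head, learned keys in $\RR$ & $A^{H-1}$ & $A^{H-1}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity under realizability alone. Upper bounds omit $\log|\Fcal|/\epsilon^2$, logarithms, and a polynomial of fixed degree in $S,A,H$. Lower bounds omit $\Omega(1/\epsilon^2)$. Their parameter ranges are given in Theorem~\ref{thm:lower}.}
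\label{tab}
\end{table}

The first row settles, for finitely many latent states, the second open question of \citet{efroni}. Completeness can be removed from their theorem with the same dependence on $A^m$, $\log|\Fcal|$ and $\epsilon$, up to logarithms. Decodability can be removed as well.

\subsection{Related Work}

The closest work is \citet{efroni}. Model-based methods later extended it to broad classes of predictive state representations \citep{zhan,chen,liu}. They need a realizable class of models and a small known set of informative action sequences. For decodable POMDPs, this set consists of all sequences that fill the window. The actor-critic framework of \citet{uehara} is model-free. It treats windowed policies under a bilinear condition, and uses an additional class of discriminators for decodable POMDPs. Recent work studies the estimation of finite-window models \citep{jordan} and filtering by linear recurrent memories \citep{zhao}. With few observations, our lookup model resembles structure learning in factored MDPs \citep{strehl}, with frames in the role of factors. We know of no earlier exploration guarantee for learned retrieval with rich observations under realizability alone.

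A second line of work concerns general value function approximation. Realizability suffices when the Bellman rank is small \citep{jiang}, but this rank is large already for windows of length two \citep[Proposition 5.1]{efroni}. Coverability is a structural condition that does hold for a fixed set of frames. The guarantees based on it use completeness \citep{xie}, a realizable class of density ratios \citep{amortila}, or the ability to reset the environment \citep{mhammedi}. We use none of these.

Our proof borrows several tools. Fixing the randomness of a POMDP to obtain a deterministic scenario is due to \citet{ng}, who use it in a simulator. We use it only in the analysis. Testing Bellman residuals against functions of the state is common in offline learning \citep{bvft,zanette}. Our inner loop combines optimistic sampling and decoupling \citep{zhang} with least-squares loss estimates from linear bandits \citep{dani} and a bonus in the style of Exp3.P \citep{auer}. The peeling step in Lemma~\ref{lem:decouple} is related to outlier removal \citep{dunagan}.

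\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. For a signed measure $\nu$ and a function $Y$, we write $\nu Y=\sum_o\nu(o)Y(o)$. The point mass at $o$ is $\delta_o$, and $\mathrm{clip}$ is the projection onto $[-1,1]$.

\paragraph{POMDPs.}
An episodic POMDP has latent states $\Scal$, actions $\Acal$, observations $\Ocal$ and horizon $H\ge2$, with $|\Scal|=S$ and $|\Acal|=A$. We take $\Ocal$ countable to avoid questions of measurability. The state $s_1$ is drawn from an initial distribution. At step $h$ the agent sees $o_h\sim\OO_h(\cdot\mid s_h)$, collects $r_h(o_h)\in[0,1]$ and chooses $a_h$. The state then moves to $s_{h+1}\sim\PP_h(\cdot\mid s_h,a_h)$. The total reward is at most $1$ almost surely. All distributions are unknown, and the learner can only run whole episodes.

\paragraph{Policies and value functions.}
The \emph{frame} at step $t$ is $x_t=(o_t,a_t)$, and the history is $\tau_h=(x_1,\dots,x_h)$. A policy chooses $a_h$ from $(\tau_{h-1},o_h)$. Its expected total reward is $V^\pi$, and $V^\star=\sup_\pi V^\pi$ over all history-dependent policies. For a reachable history, $Q_h^\star(\tau_h)$ is the largest achievable conditional expectation of $\sum_{t>h}r_t(o_t)$.

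\paragraph{Learning objective.}
The learner must output a policy $\hat\pi$, possibly a mixture, with $V^{\hat\pi}\ge V^\star-\epsilon$.

\subsection{Function approximation}

The learner has a finite class $\Fcal$. Each $f=(f_1,\dots,f_H)\in\Fcal$ consists of functions $f_h:(\Ocal\times\Acal)^h\to[0,1]$, with $f_H=0$. Let $\pi_f$ be its greedy policy, with ties broken in a fixed way, and put
\[
V_f(\tau_h,o)=\max_a f_{h+1}(\tau_h,(o,a)),\qquad
\Delta_f(\tau_h,o)=f_h(\tau_h)-r_{h+1}(o)-V_f(\tau_h,o)\in[-2,1].
\]
We write $V_f(o_1)$ when the history is empty.

\begin{assumption}[Realizability]\label{asm}
Some $f^\star\in\Fcal$ equals $Q^\star$ on all reachable histories.
\end{assumption}

The Bellman equation and a telescoping sum give, for reachable $\tau_h$ and all $f\in\Fcal$,
\begin{align}
\EE[\Delta_{f^\star}(\tau_h,o_{h+1})\mid\tau_h]&=0,\label{eq:bellman}\\
V^\star-V^{\pi_f}&=\EE[V_{f^\star}(o_1)-V_f(o_1)]+\sum_{h<H}\EE_{\pi_f}[\Delta_f(\tau_h,o_{h+1})].\label{eq:telescope}
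\end{align}

\paragraph{Memory architectures.}
In each of the following architectures, $f_h$ receives $o_h$ and retrieves some pairs $(t,x_t)$ with $t<h$. It then outputs the values of all $A$ actions, as an arbitrary function of $o_h$ and the retrieved pairs.
\begin{itemize}
\item \emph{Window of length $m$.} The retrieved frames are the $m-1$ most recent ones.
\item \emph{$m$ lookups.} Up to $m$ positions are read in turn. Each position is an arbitrary function of $o_h$ and the frames read so far. These functions may differ across $f$ and $h$.
\item \emph{$m$ attention heads.} There are key maps $\key_t:\Ocal\times\Acal\to\RR^d$. Each head forms a query $q\in\RR^d$ and retrieves the pair that maximizes $\langle q,\key_t(x_t)\rangle$, breaking ties toward the latest. The query is an arbitrary function of $o_h$ and the pairs retrieved by earlier heads, and may differ across $f$ and $h$. The keys are \emph{fixed} if all of $\Fcal$ shares them, and \emph{learned} otherwise.
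\end{itemize}
If the latent state can be decoded by one of these architectures, then $Q^\star$ has the same architecture, because it is a function of the state and the action. Our results do not require such a decoder.

\section{Warmup: Deterministic Environments}\label{sec:warmup}

A \emph{scenario} $\omega$ is a deterministic POMDP on $\Scal$. It consists of an initial state and, for each step, maps $\Scal\times\Acal\to\Scal$ and $\Scal\to\Ocal$. Let $\Hcal_h^\omega$ be the set of the $A^h$ histories of length $h$ that it can produce.

\begin{definition}[Scenario rank]
Let $U_h^\omega$ be the space of functions on $\Hcal_h^\omega$ spanned by the constant function and by the restrictions of $f_h$ and $V_f(\cdot,o)$, over all $f\in\Fcal$ and $o\in\Ocal$. The \emph{scenario rank} of $\Fcal$ is
\[
D=\max_{h<H}\max_\omega\ \dim U_h^\omega .
\]
\end{definition}

This number depends on the environment only through $S$, and it is always at most $A^{H-1}$. A scenario produces at most $SA$ distinct frames at each step, however large $\Ocal$ is. This gives the following bounds.\footnote{Proofs appear in the appendices.}

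\begin{proposition}[Rank of memory architectures]\label{prop:rank}
Let $m\le H$. The scenario rank is at most
\begin{enumerate}
\item $SA^m$ for a window of length $m$;
\item $\binom Hm(SA)^{m+1}\le SA\,(eHSA/m)^m$ for $m$ lookups;
\item $3SA\,(3HSA)^{md}$ for $m$ attention heads with fixed keys in $\RR^d$.
\end{enumerate}
\end{proposition}

These quantities reflect a real cost of exploration, even when everything except the last reward is deterministic.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $S,A\ge4$ and $\epsilon\le1/8$. In each case below there are a class $\Fcal$ of size at most $N$ and a family of POMDPs satisfying Assumption~\ref{asm}, such that any algorithm that returns an $\epsilon$-optimal policy with probability $3/4$ on the whole family needs $N/(128\epsilon^2)$ episodes.
\begin{enumerate}
\item For $m$ lookups, $N\ge(HSA/(96m))^m$, provided $H>2m\lceil\log_2S\rceil$.
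\item For $m$ heads with fixed keys in $\RR^d$, $d\ge5$, we have $N\ge(HSA/(96k))^k$ with $k=m\lfloor(d-3)/2\rfloor$, provided $H>2k\lceil\log_2S\rceil$.
\item For one head with learned keys in $\RR$, $N=A^{H-1}$.
\end{enumerate}
\end{theorem}

In a stochastic environment, each episode effectively takes place in a new scenario, and an observation may never be seen twice. The span of $\Fcal$ over all histories can then be arbitrarily large. The next section shows that the scenario rank nevertheless controls the sample complexity.

\section{Main results}\label{sec:main}

Algorithm~\ref{alg} maintains a distribution $p$ over $\Fcal$. In each episode it draws $f\sim p$ and plays $\pi_f$. It then charges every $g\in\Fcal$ a multiple $c(g)$ of the residual $\Delta_g(\tau_h,o_{h+1})$. The multiples are chosen without looking at $o_{h+1}$, so by \eqref{eq:bellman} the charge to $f^\star$ has mean zero. They are also chosen so that the average charge reproduces the Bellman error of $f$.

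\paragraph{Matching residuals.}
A \emph{probe} is a finitely supported signed measure on previously seen observations. Given probes $\nu_1,\dots,\nu_{\ell-1}$ for step $h$, a distribution $p$ of full support, $f\in\Fcal$ and a history $\tau=\tau_h$, we choose $c:\Fcal\to\RR$ by solving
\begin{equation}\label{eq:program}
\begin{aligned}
\text{minimize}\quad&\EE_{g\sim p}\,\psi(c(g)),\qquad\text{where }\psi(u)=\min\{|u|,\eta u^2\},\\
\text{subject to}\quad&\EE_{g\sim p}\big[c(g)\,\nu_i\Delta_g(\tau,\cdot)\big]=\nu_i\Delta_f(\tau,\cdot)\ \text{ for all }i<\ell,\qquad\EE_{g\sim p}|c(g)|\le\kappa .
\end{aligned}
\end{equation}
Here $\eta\in(0,1/2]$ and $\kappa\ge1$ are parameters. The feasible set is compact and contains $c(g)=\one\{g=f\}/p(f)$. We fix a rule for choosing among minimizers. Evaluating the constraints only requires appending stored observations to $\tau$. The resulting histories need not be reachable.

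\paragraph{Constructing probes.}
The algorithm runs in $L$ phases. Phase $\ell$ produces distributions $p_1,\dots,p_n$, and $\pi^\ell$ is the mixture policy that draws $k$ uniformly from $[n]$, draws $f\sim p_k$ and plays $\pi_f$. We call $\xi=(k,f,\tau_h)$ the \emph{context} at step $h$. With $c$ the solution of \eqref{eq:program} for $(p_k,f,\tau_h)$, define the \emph{remainder}
\begin{equation}\label{eq:remainder}
R_\ell(\xi,o)=\Delta_f(\tau_h,o)-\EE_{g\sim p_k}\big[c(g)\Delta_g(\tau_h,o)\big].
\end{equation}
For a function $w$ from contexts to $[-1,1]$, the procedure $\Probe(\ell,w)$ runs $n$ new episodes of $\pi^\ell$ and returns
\[
\frac1n\sum_{j=1}^n w(\xi^j)\,\delta_{o_{h+1}^j}.
\]
The variant $\Probe(\ell,\pm)$ replaces the numbers $w(\xi^j)$ by independent random signs. Remainders, weights and probes are kept separately for each $h<H$, and we usually omit this index. One batch of $n$ episodes serves all $h$.

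\begin{algorithm}[t]
\caption{Residual matching}\label{alg}
\begin{algorithmic}[1]
\FOR{\textbf{phase} $\ell=1,\dots,L$}
\STATE Let $p_1$ be uniform on $\Fcal$.
\FOR{\textbf{episode} $k=1,\dots,n$}
\STATE \textbf{Draw} $f\sim p_k$ and play $\pi_f$.
\STATE For each $h<H$, let $c_h$ solve \eqref{eq:program} for $(p_k,f,\tau_h)$, and set $\bar c_h=c_h\one\{|c_h|\le1/\eta\}$.
\STATE \textbf{Update} $p_{k+1}(g)\propto p_k(g)\exp(-\gamma y_k(g))$, where $\gamma=\eta/(3H)$ and
\[
y_k(g)=-V_g(o_1)+\sum_{h<H}\big(\bar c_h(g)\Delta_g(\tau_h,o_{h+1})-\eta\,\bar c_h(g)^2\big).
\]
\ENDFOR
\STATE Let $\hat V^\ell$ be the average total reward of these $n$ episodes.
\STATE \label{line:fresh}\textbf{Collect} $\nu_0'=\Probe(\ell,\pm)$ and $\nu_i'=\Probe(i,w_i)$ for $1\le i<\ell$.
\STATE Draw independent random signs $\sigma_i$ and set $\zeta=\sum_{i=0}^{\ell-1}\sigma_i\nu_i'$.
\STATE \textbf{Store} $w_\ell(\xi)=\mathrm{clip}\big(\zeta R_\ell(\xi,\cdot)/\beta\big)$ and $\nu_\ell=\Probe(\ell,w_\ell)$.
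\ENDFOR
\STATE \textbf{Output} the policy $\pi^\ell$ with the largest $\hat V^\ell$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider any POMDP with $S$ latent states and any class $\Fcal$ that satisfies Assumption~\ref{asm} and has scenario rank at most $D$. For $\epsilon,\delta\in(0,1)$, set
\begin{gather*}
\lambda=\log\frac{3SHD\log(3|\Fcal|)}{\epsilon\delta},\qquad
\iota=2\log|\Fcal|+C\lambda,\qquad L=\lceil CHS\lambda\rceil,\qquad\kappa=\sqrt{2LD},\\
\eta=\frac{\epsilon}{CHLD\lambda},\qquad
n=\Big\lceil\frac{CH^2S^2L^4D\iota}{\epsilon^2}\Big\rceil,\qquad
\beta=4L\kappa\sqrt{8\iota/n}.
\end{gather*}
Then Algorithm~\ref{alg} returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The number of episodes is at most
\[
3L^2n=\tilde O\Big(\frac{(HS)^8\,D\log(3|\Fcal|)}{\epsilon^2}\Big),
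\]
where $\tilde O$ hides a fixed power of $\lambda$.
\end{theorem}

Combining the theorem with Proposition~\ref{prop:rank} and with $D\le A^{H-1}$ gives the upper bounds in Table~\ref{tab}. Because the dependence on $D$ is linear, the exponent for $m$ lookups is exactly the one in the lower bound. The memory architecture enters the algorithm only through $\Fcal$ and $D$. In particular, the algorithm never has to identify the relevant frames or take uniformly random actions. We have not optimized the factor $(HS)^8$.

\section{Challenges and Proof Overview}\label{sec:overview}

\subsection{Challenges: Scenarios Cannot Be Replayed}

Without completeness, the squared Bellman error cannot be estimated by the usual regression, and one has to work with residuals that are averaged against test functions. The analysis of \citet{efroni} suggests the importance weights of their moment matching policies as test functions. As they point out, these policies are unknown. They also span the whole interval between the relevant frames, which in our setting can be the whole episode.

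The scenario rank offers another route. Within one scenario there are many linear relations among the residuals of different functions, so the error of the function being played can be expressed through the errors of the others. However, these relations vary with the scenario, and the learner sees just one path through each scenario.

\subsection{Proof Overview \& Residual Matching}

The first step is to observe that the learner does not need to know the relations. A relation that holds throughout a scenario is feasible for \eqref{eq:program} at every history of that scenario. The solution computed from the observed history alone therefore costs no more. Let $J=\lceil\log_2(1/\eta)\rceil$.

\begin{lemma}[Cost of matching]\label{lem:decouple}
Fix $h<H$, a distribution $p$ of full support, and at most $L$ probes. The solution $c$ of \eqref{eq:program} for $(p,f,\tau_h)$ satisfies
\[
\EE_{f\sim p}\,\EE_{\tau_h\sim\pi_f}\,\EE_{g\sim p}\,\psi(c(g))\le3\eta LDJ .
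\]
\end{lemma}

The function $\psi$ accounts for both the variance of the charges and the error made by truncating them. The second step is then an analysis of exponential weights, in which only the mean of the remainder is left uncontrolled. Define the \emph{bias} of phase $\ell$ at step $h$ by
\[
b_{\ell,h}=\EE_{\pi^\ell}[R_\ell(\xi,o_{h+1})],
\]
where the expectation is over a new episode of $\pi^\ell$.

\begin{lemma}[One phase]\label{lem:phase}
For each $\ell$, with probability at least $1-2e^{-C\lambda}$,
\[
V^\star-V^{\pi^\ell}\le\sum_{h<H}b_{\ell,h}+13H\eta LDJ+\frac{3H\iota}{\eta n}+6H\kappa\sqrt{\frac{2\iota}n}.
\]
\end{lemma}

If the probes were the $S$ emission distributions, the bias would vanish. These distributions are unknown, and they need not be identifiable. The third step shows that the algorithm finds enough of their span. The mean of each probe is a linear combination of emission distributions, so it corresponds to a vector in $\RR^S$. The bias is the trace of an $S\times S$ matrix, and the construction of $w_\ell$ applies this matrix to a random vector, as in one step of the power method. When the trace is large, the new probe doubles a determinant with constant probability.

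\begin{lemma}[Some phase has small bias]\label{lem:bias}
With probability at least $1-\delta/2$, there is a phase $\ell\in[L]$ such that $|b_{\ell,h}|\le3S\sqrt L\,\beta$ for all $h<H$.
\end{lemma}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:phase} to this phase.

\section{Conclusion}

We have shown that a realizable value class can be used to learn in any POMDP with few latent states, at a cost linear in its dimension on deterministic scenarios. For retrieval at learned positions, the exponent is the number of frames retrieved. For hard attention with fixed keys, it is proportional to the number of heads times the key dimension.

Several questions remain. Our algorithm enumerates $\Fcal$, so the guarantee is statistical only. The polynomial in $S$ and $H$ is probably far from optimal, and the two exponents for attention differ by a factor that tends to two as $d$ grows. Finally, we do not treat softmax attention, or latent dynamics that have low rank but infinitely many states.

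\appendix

\section{Proofs for Section~\ref{sec:warmup}}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Fix $\omega$ and $h<H$. All functions below are restricted to $\Hcal_h^\omega$.

\emph{Windows.} Both $f_h$ and $V_f(\cdot,o)$ depend only on the last $\min\{m,h\}$ frames. In $\omega$, these frames are determined by the state at the first of them and by their actions. So they take at most $SA^m$ values.

\emph{Lookups.} For a fixed current observation, the lookups return a given transcript exactly when the frames at the positions in that transcript have the listed values. Hence $f_h$ is a sum of functions of $(x_I,x_h)$, where $I\subseteq[h-1]$ and $|I|\le m$. Likewise $V_f(\cdot,o)$ is a sum of functions of at most $m$ frames among $x_1,\dots,x_h$, so it has the same form. We may take $|I|=\min\{m,h-1\}$. There are at most $\binom Hm$ such sets, and each contributes dimension at most $(SA)^{m+1}$.

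\emph{Attention.} Call $(t,x)$ an \emph{item} if $\omega$ can produce the frame $x$ at step $t$. There are at most $M=HSA$ items. A query $q$ retrieves $(t,x)$ exactly when this item is present and no item that beats it is present. The set of items that beat it is determined by the signs, in $\{-,0,+\}$, of the at most $M-1$ linear forms
\[
q\mapsto\langle q,\key_{t'}(x')-\key_t(x)\rangle .
\]
Any $u$ affine functions on $\RR^j$ have at most $(2u+1)^j$ sign patterns. This follows by induction: a new function adds at most twice the number of patterns on its zero hyperplane, and $(2u-1)^j+2(2u-1)^{j-1}\le(2u+1)^j$. Scaling the first nonzero coordinate of $q$ to $\pm1$, we find at most
\[
1+2\sum_{j<d}(2M-1)^j\le3(2M)^{d-1}
\]
patterns. Over all queries and items, there are thus at most $(3M)^d$ distinct retrieval events at a given step.

For a fixed current observation, a transcript of $m$ retrieved items determines the $m$ queries, and it occurs exactly when $m$ retrieval events hold. So all functions $V_f(\cdot,o)$ lie in the span of $(3M)^{md}$ products of indicators. All functions $f_h$ lie in the span of the corresponding products for step $h$, multiplied by indicators of the value of $x_h$. Therefore $\dim U_h^\omega\le1+(SA+1)(3M)^{md}\le3SA(3M)^{md}$.
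\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Locks.}
Each family will be indexed by $N\ge4$ secrets. The observations before step $H$ carry no reward and are deterministic functions of the actions, the same for all secrets. An action sequence \emph{enters} at most one secret, and every secret can be entered. The last observation is a Bernoulli reward. Its mean is $1/2+2\epsilon$ if the true secret was entered, and $1/2$ otherwise. The class $\Fcal$ consists of the optimal $Q$-functions of the family.

An $\epsilon$-optimal policy enters the true secret with probability at least $1/2$, and a policy can do so for at most two secrets. Run an algorithm for $K$ episodes in the null model, where the mean is always $1/2$. Let $K_\theta$ be the expected number of episodes that enter $\theta$. The KL divergence from this experiment to the one with secret $\theta$ is
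\[
-\tfrac12K_\theta\log(1-16\epsilon^2)\le16\epsilon^2K_\theta,
\]
and $\sum_\theta K_\theta\le K$. By Pinsker's and Jensen's inequalities, the success probability averaged over secrets is at most $2/N+\sqrt{8K\epsilon^2/N}$. It can reach $3/4$ only if $K\ge N/(128\epsilon^2)$.

For item 3, use the two-state combination lock of \citet{kal}, with secret $\theta\in\Acal^{H-1}$. With the key $\one\{a_t\ne\theta_t\}$ and query $1$, a head retrieves a wrong action whenever there is one. This determines $Q^\star$.

\textbf{Step 2: A lock with $k$ blocks.}
Suppose $H>2k\lceil\log_2S\rceil$. Let $S'=\lfloor S/4\rfloor$, $A'=\lfloor A/2\rfloor$ and $T=\lfloor(H-1)/k\rfloor$. Split the first $kT$ steps into $k$ blocks of length $T$. An action consists of a digit $j\in\{0,\dots,A'-1\}$ and a bit that says whether to press a button. A leftover action duplicates another one.

The state is $(y,u,e)\in\mathbb Z_{S'}\times\{0,1\}^2$, initially $(0,0,1)$. The observation before step $H$ is $(y,u)$. The register $y$ moves to $A'y+j$. A frame in a block is a \emph{mark} if $u=0$ and either the button is pressed or the step is the last of the block. A mark sets $u=1$, and $u$ returns to $0$ when a new block starts. Every block thus contains exactly one mark. The \emph{label} of a mark at step $t$ is $(t,y,j)$.

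A secret specifies one label for each block, with $t$ among the last $\lfloor T/2\rfloor$ steps of the block. A mark with any other label sets $e=0$ permanently. The secret is entered if $e=1$ at step $H$. Since $A'\ge2$, the register can be steered to any value in $\lceil\log_2S\rceil\le T/2$ steps, so every secret can be entered. The number of secrets is
\[
N=\big(\lfloor T/2\rfloor S'A'\big)^k\ge\Big(\frac H{4k}\cdot\frac S8\cdot\frac A3\Big)^k,
\]
and $N\ge4$. The state is a function of the history, so $Q_h^\star$ is a function of $x_h$ and of the value of $e$ at step $h$.

\textbf{Step 3: Lookups.}
Take $k=m$, and read the frames at those secret positions that precede $h<H$. If one of them is not a mark with its secret label, then $Q_h^\star=1/2$. Otherwise, $e=0$ exactly when $h$ lies in a block whose secret position is at least $h$ and $u=1$. So $m$ lookups determine $Q_h^\star$.

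\textbf{Step 4: Attention.}
Take $k=mk_0$ with $k_0=\lfloor(d-3)/2\rfloor$, and assign $k_0$ consecutive blocks to each head. Number all possible labels by consecutive integers in order of time. We place the keys on the moment curve \citep{gale}: a mark whose label has number $z$ gets the key $(1,z,\dots,z^{d-1})$, and every other frame gets the key $0$. These keys do not depend on the secret.

The labels in the blocks of one head form an interval $[z_-,z_+]$. Let $z_1,\dots,z_{k_0}$ be the secret ones. The query of this head is the coefficient vector of
\[
(z-z_-+1)(z_++1-z)\prod_{i=1}^{k_0}(z-z_i)^2,
\]
which has degree $2k_0+2\le d-1$. On the integers, this polynomial is positive exactly at the wrong labels in $[z_-,z_+]$. The head therefore retrieves a wrong mark from its blocks whenever one exists. Together the heads determine $e$, and hence $Q_h^\star$.
\end{proof}

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:overview}}

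We use throughout that $\log n$, $\log L$ and $J$ are $O(\lambda\log C)$, with an absolute implied constant.

\subsection{The cost of matching}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Draw a scenario $\omega$ by sampling, all independently, the initial state, one successor from each $\PP_t(\cdot\mid s,a)$, and one observation from each $\OO_t(\cdot\mid s)$. A trajectory uses each of these samples at most once. Hence, for every $f$, the history produced by $\pi_f$ in $\omega$ has the same law as in the POMDP.

It therefore suffices to fix $\omega$ and construct functions $c_f$, $f\in\Fcal$, such that $c_f$ is feasible for $(p,f,\tau)$ at every $\tau\in\Hcal_h^\omega$, and $\EE_{f,g\sim p}\psi(c_f(g))\le3\eta LDJ$.

For $g\in\Fcal$, let $u_g$ be the vector with entries $\nu_i\Delta_g(\tau,\cdot)$, indexed by the probes $i$ and the histories $\tau\in\Hcal_h^\omega$. For each $i$, the function $\tau\mapsto\nu_i\Delta_g(\tau,\cdot)$ belongs to $U_h^\omega$. So the vectors $u_g$ span a space of dimension at most $LD$.

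Let $\Fcal^0=\Fcal$. As long as $\Fcal^j$ is nonempty, define
\[
G_j=\EE_{g\sim p}[u_gu_g^\top\mid g\in\Fcal^j],\qquad
\Fcal^{j+1}=\{f\in\Fcal^j:\ u_f^\top G_j^\dagger u_f>2LD\},
\]
where $\dagger$ denotes the pseudoinverse. The conditional mean of $u_f^\top G_j^\dagger u_f$ over $\Fcal^j$ is $\operatorname{rank}G_j\le LD$. By Markov's inequality, $p(\Fcal^{j+1})\le p(\Fcal^j)/2$.

For $j<J$ and $f\in\Fcal^j\setminus\Fcal^{j+1}$, put
\[
c_f(g)=\frac{\one\{g\in\Fcal^j\}}{p(\Fcal^j)}\;u_f^\top G_j^\dagger u_g .
\]
Since $p(f)>0$, the vector $u_f$ lies in the range of $G_j$. Consequently
\[
\EE_g[c_f(g)u_g]=u_f,\qquad
\EE_g|c_f(g)|\le(u_f^\top G_j^\dagger u_f)^{1/2}\le\kappa,\qquad
\EE_g\,c_f(g)^2\le\frac{2LD}{p(\Fcal^j)}.
\]
The first two relations give feasibility. By the third, these $f$ contribute at most $2\eta LD$ to the expected cost for each $j$.

The remaining $f$ have total mass at most $2^{-J}\le\eta$. For them take $c_f(g)=\one\{g=f\}/p(f)$, whose cost is at most $1$. The total is at most $2\eta LDJ+\eta\le3\eta LDJ$.
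\end{proof}

\subsection{Analysis of one phase}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Condition on the earlier phases, so that the probes are fixed. Let $\EE_k$ denote expectation given everything before episode $k$. Quantities inside a sum over $k$ refer to episode $k$.

\textbf{Step 1: Exponential weights.}
We have $|\bar c_h\Delta_g-\eta\bar c_h^2|\le3|\bar c_h|\le3/\eta$, so $|\gamma y_k(g)|\le1$. Apply $e^{-u}\le1-u+u^2$ to the total weight, and bound that weight from below by the weight of $f^\star$. This gives
\begin{equation}\label{eq:hedge}
\sum_{k=1}^n\EE_{g\sim p_k}[y_k(g)-\gamma y_k(g)^2]\le\frac{\log|\Fcal|}\gamma+\sum_{k=1}^ny_k(f^\star).
\end{equation}

\textbf{Step 2: The loss of $f^\star$.}
The number $\bar c_h(f^\star)$ is determined by the earlier episodes, the drawn function $f$, and $\tau_h$. Given these, $\Delta_{f^\star}(\tau_h,o_{h+1})$ has mean zero by \eqref{eq:bellman} and lies in an interval of length $3$. Since $9\gamma/8\le\eta$, Hoeffding's lemma shows that
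\[
\exp\big(\gamma\,[\bar c_h(f^\star)\Delta_{f^\star}(\tau_h,o_{h+1})-\eta\bar c_h(f^\star)^2]\big)
\]
has conditional mean at most $1$. Apply Markov's inequality to the product over all $k$ and $h$. With probability at least $1-e^{-C\lambda}$,
\begin{equation}\label{eq:star}
\sum_ky_k(f^\star)\le\frac{C\lambda}\gamma-\sum_kV_{f^\star}(o_1).
\end{equation}

\textbf{Step 3: The average loss.}
By Cauchy--Schwarz, $\gamma y_k(g)^2\le\eta/3+3\eta\sum_h\bar c_h(g)^2$. Also $\psi(c_h)=|c_h-\bar c_h|+\eta\bar c_h^2$. Therefore
\[
y_k(g)-\gamma y_k(g)^2\ge-V_g(o_1)-\eta+\sum_{h<H}\big[c_h(g)\Delta_g(\tau_h,o_{h+1})-4\psi(c_h(g))\big].
\]
Define
\[
Z_k=V_{f^\star}(o_1)-\EE_{g\sim p_k}V_g(o_1)+\sum_{h<H}\EE_{g\sim p_k}\big[c_h(g)\Delta_g(\tau_h,o_{h+1})-4\psi(c_h(g))\big].
\]
By \eqref{eq:hedge} and \eqref{eq:star}, $\frac1n\sum_kZ_k\le\eta+3H\iota/(\eta n)$. The last constraint in \eqref{eq:program} gives $|Z_k|\le6H\kappa$. By the Azuma--Hoeffding inequality, outside another event of probability $e^{-C\lambda}$,
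\begin{equation}\label{eq:azuma}
\frac1n\sum_k\EE_kZ_k\le\eta+\frac{3H\iota}{\eta n}+6H\kappa\sqrt{\frac{2\iota}n}.
\end{equation}

\textbf{Step 4: From losses to values.}
Substitute \eqref{eq:remainder} into $Z_k$. Then \eqref{eq:telescope} and Lemma~\ref{lem:decouple} yield
\[
\EE_kZ_k\ge V^\star-\EE_{f\sim p_k}V^{\pi_f}-\sum_{h<H}\EE_k\big[R_\ell((k,f,\tau_h),o_{h+1})\big]-12H\eta LDJ .
\]
The average of the right side over $k$ is $V^\star-V^{\pi^\ell}-\sum_hb_{\ell,h}-12H\eta LDJ$. Comparing with \eqref{eq:azuma} proves the lemma.
\end{proof}

\subsection{Analysis of the probes}

We need an elementary anti-concentration bound.

\begin{lemma}\label{lem:pz}
Let $X$ be a sum of independent random variables, each of absolute value at most $B$. If $q=\EE X^2\ge4B^2$, then $\Pr(X^2\ge q/2)\ge1/128$.
\end{lemma}
\begin{proof}
Let $a$ and $v$ be the mean and variance of $X$, so $q=a^2+v$. The centered summands are bounded by $2B$. Hence $\EE(X-a)^4\le3v^2+4B^2v\le4qv$, and $\EE X^4\le8(a^4+4qv)\le32q^2$. Apply the Paley--Zygmund inequality to $X^2$.
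\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
For a given step $h$, write $s=s_{h+1}$, $o=o_{h+1}$ and $\OO_s=\OO_{h+1}(\cdot\mid s)$. Given $(\xi,s)$, the observation $o$ has law $\OO_s$. Define $z_i\in\RR^S$ by
\[
z_i(s')=\EE_{\pi^i}[w_i(\xi)\one\{s=s'\}],
\]
so that $\|z_i\|_2\le1$. Conditionally on everything that precedes its collection, each of $\nu_i$ and its later copies $\nu_i'$ is an average of $n$ independent terms with mean $\sum_{s'}z_i(s')\OO_{s'}$. The probe $\nu_0'$ has mean zero. Every probe has total variation norm at most $1$. By \eqref{eq:program}, for every context $\xi$,
\begin{equation}\label{eq:R}
|R_\ell(\xi,\cdot)|\le2(1+\kappa)\le4\kappa,\qquad\nu_iR_\ell(\xi,\cdot)=0\quad(1\le i<\ell).
\end{equation}

\textbf{Step 1: Clipping is rare.}
Let $\alpha=\sqrt{8\iota/n}$, so that $\beta=4L\kappa\alpha$. Call a history $\tau_h$ \emph{bad} if, for some probe $\nu$ collected for step $h$ during the run and some $g\in\Fcal$, the number $\nu\Delta_g(\tau_h,\cdot)$ differs from its conditional mean by more than $\alpha$. At most $2L^2$ probes are collected for each step. By Hoeffding's inequality, a fixed history is bad with probability at most $4L^2|\Fcal|e^{-\iota}$.

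Let $\mathcal E$ be the event that, for all $h$ and all $f\in\Fcal$, the set of bad histories has probability at most $n^{-2}$ under $\pi_f$. By Fubini's theorem, Markov's inequality and a union bound,
\[
\Pr(\mathcal E^c)\le4HL^2|\Fcal|^2n^2e^{-\iota}\le\delta/4
\]
for large $C$.

The remainder is a combination of the functions $\Delta_g$ whose coefficients have absolute sum at most $2\kappa$. If the history in $\xi$ is not bad, then \eqref{eq:R} gives
\[
|\nu_i'R_\ell(\xi,\cdot)|=|(\nu_i'-\nu_i)R_\ell(\xi,\cdot)|\le4\kappa\alpha\quad(1\le i<\ell),
\qquad|\nu_0'R_\ell(\xi,\cdot)|\le2\kappa\alpha .
\]
So $|\zeta R_\ell(\xi,\cdot)|\le\beta$, and no clipping occurs. For every context, $|\zeta R_\ell(\xi,\cdot)|/\beta\le1/\alpha\le\sqrt n$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:clip}
\EE_{\pi^\ell}\Big[\big(w_\ell(\xi)-\zeta R_\ell(\xi,\cdot)/\beta\big)^2\Big]\le\frac1n\qquad\text{for all $\ell$ and $h$.}
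\end{equation}

\textbf{Step 2: A large bias gives a direction.}
Condition on the run up to line~\ref{line:fresh} of phase $\ell$. Suppose that $b=b_{\ell,h}$ satisfies $|b|>3S\sqrt L\,\beta$ for some $h$, and take the first such $h$. Let $\mu$ be the law of $s$ under $\pi^\ell$. Define the $S\times S$ matrices
\[
\Gamma_\ell=\frac{I}{n^2}+\sum_{i=1}^{\ell-1}z_iz_i^\top,\qquad
\Sigma=\Gamma_\ell+\frac{\operatorname{diag}(\mu)}n,\qquad
M(s',s'')=\EE_{\pi^\ell}\big[\one\{s=s'\}\,\OO_{s''}R_\ell(\xi,\cdot)\big].
\]
The trace of $M$ is $b$. Thus $\Sigma^{-1/2}M\Sigma^{1/2}$ has trace $b$ and operator norm at least $|b|/S$. So there is $v\in\RR^S$ with
\[
v^\top\Sigma v=1,\qquad v^\top M\Sigma M^\top v\ge b^2/S^2\ge9L\beta^2 .
\]
In particular, $\EE_{\pi^\ell}v(s)^2\le n$. For each fixed $o'\in\Ocal$, put
\[
Y(o')=\EE_{\pi^\ell}[v(s)R_\ell(\xi,o')].
\]
Then $|Y|\le4\kappa\sqrt n$ and $(M^\top v)(s')=\OO_{s'}Y$.

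\textbf{Step 3: The random probe finds this direction.}
Let $X_i=\nu_i'Y$ for $0\le i<\ell$. Each $X_i$ is a sum of $n$ independent terms of absolute value at most $B=4\kappa/\sqrt n\le\beta$. Expanding $\Sigma$ gives
\begin{align*}
9L\beta^2
&\le\frac1{n^2}\sum_{s'}(\OO_{s'}Y)^2+\sum_{i=1}^{\ell-1}(\EE X_i)^2+\frac1n\sum_{s'}\mu(s')(\OO_{s'}Y)^2\\
&\le SB^2+\sum_{i=1}^{\ell-1}\EE X_i^2+\EE X_0^2 .
\end{align*}
For the last term we used Jensen's inequality and $\EE X_0^2=\EE_{\pi^\ell}[Y(o)^2]/n$.

Since $S\le L$ and $\ell\le L$, some index $i$ has $\EE X_i^2\ge8\beta^2$. By Lemma~\ref{lem:pz}, $|X_i|\ge2\beta$ with probability at least $1/128$. Given the probes and all signs other than $\sigma_i$, at least one value of $\sigma_i$ makes $|\zeta Y|\ge|X_i|$. Call the phase a \emph{success} if $|\zeta Y|\ge2\beta$. We have shown that this has conditional probability at least $1/256$.

\textbf{Step 4: A success doubles a determinant.}
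We have $v^\top z_\ell=\EE_{\pi^\ell}[v(s)w_\ell(\xi)]$ and $\zeta Y=\EE_{\pi^\ell}[v(s)\,\zeta R_\ell(\xi,\cdot)]$. On $\mathcal E$, Cauchy--Schwarz and \eqref{eq:clip} give
\[
|v^\top z_\ell-\zeta Y/\beta|\le\sqrt n\cdot n^{-1/2}=1 .
\]
After a success, therefore,
\[
z_\ell^\top\Gamma_\ell^{-1}z_\ell\ge z_\ell^\top\Sigma^{-1}z_\ell\ge(v^\top z_\ell)^2\ge1,
\]
which means that $\det\Gamma_{\ell+1}\ge2\det\Gamma_\ell$ at step $h$. For each step, the determinant is nondecreasing in $\ell$, starts at $n^{-2S}$, and never exceeds $(L+1)^S$. So on $\mathcal E$ there are at most $HS\log_2(n^2(L+1))$ successes. This is less than $L/512$ for large $C$.

\textbf{Step 5: Counting phases.}
Count the phases that either are successes or satisfy the conclusion of the lemma. Given the past, each phase is counted with probability at least $1/256$. By the Chernoff bound, at least $L/512$ phases are counted, except with probability $e^{-L/2048}\le\delta/4$. On $\mathcal E$ they cannot all be successes, so one of them satisfies the conclusion.
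\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By the Azuma--Hoeffding inequality, $|\hat V^\ell-V^{\pi^\ell}|\le\sqrt{\iota/n}$ except with probability $2e^{-2\iota}$. For large $C$ we have $4Le^{-C\lambda}\le\delta/2$. So with probability at least $1-\delta$, this estimate and Lemma~\ref{lem:phase} hold in every phase, and Lemma~\ref{lem:bias} holds as well.

Let $\ell$ be the phase given by Lemma~\ref{lem:bias}. Substituting the parameters,
\begin{gather*}
\sum_{h<H}b_{\ell,h}\le3HS\sqrt L\,\beta=48HSL^2\sqrt{\frac{D\iota}n}\le\frac{48\epsilon}{\sqrt C},
\qquad13H\eta LDJ=\frac{13J\epsilon}{C\lambda},\\
\frac{3H\iota}{\eta n}\le\frac{3\lambda\epsilon}{L^3},\qquad
6H\kappa\sqrt{\frac{2\iota}n}\le\frac{12\epsilon}{\sqrt C},\qquad
\sqrt{\frac\iota n}\le\frac\epsilon{\sqrt C}.
\end{gather*}
For large $C$, each of these is at most $\epsilon/8$. Lemma~\ref{lem:phase} then gives $V^\star-V^{\pi^\ell}\le\epsilon/2$. Selecting the phase with the largest estimate loses at most another $\epsilon/4$, so the output is $\epsilon$-optimal.

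Phase $\ell$ uses $(\ell+2)n$ episodes. The total is at most $3L^2n=O\big((HS)^8\lambda^6D\iota/\epsilon^2\big)$. \qed

\end{document}
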